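# Data-Agnostic Imagination in Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that models a bandit as Gaussian gains information on a schedule set by its actions, whatever rewards it sees. This property lets information-theoretic regret analysis proceed when the model is wrong. We determine all smooth models with one parameter per action that share it, without presupposing a form for the likelihood or the prior. Each action must be Gaussian, gamma, or Poisson–exponential, with a conjugate prior. The Gaussian actions may be correlated arbitrarily, but every other action must be independent of all the rest. Gaussian imagination thus has exactly two alternatives, and neither can generalize across actions.

## 1 Introduction

In 1809, Gauss arrived at his distribution by working backward. He wanted the arithmetic mean to be the most probable value of a measured quantity, and he asked which laws of error would make it so (Gauss, 1809). We put a question of the same kind to *Gaussian imagination*, the name Liu et al. (2022) give to running a bandit agent with a Gaussian model on rewards that are not Gaussian.

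Information-theoretic analysis charges regret against information gained (Russo and Van Roy, 2016). The chain rule then totals the gains, provided the data come from the agent's own model. Liu et al. dispense with this proviso by observing that Gaussian updating is *data-agnostic*: the gains do not depend on realized rewards. The same fact underlies frequentist analyses of Gaussian-process optimization and information-directed sampling (Srinivas et al., 2010; Kirschner and Krause, 2018). For general priors and noise, Hamidi and Bayati (2023) prove a potential lemma, but it holds in expectation under a correct model. What else, then, could an agent imagine and still be data-agnostic?

We answer this question for smooth models with one parameter per action. There are three types of data-agnostic actions. The Gaussian and gamma types owe the property to translation and scale symmetry. In the third type, the reward is a sum of a Poisson number of exponential variables. Its posterior changes shape with the data, yet its information gains are exactly those of a Gaussian action. We also show that any action whose parameter is statistically dependent on the others must be Gaussian.

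That sequential sampling can offer no advantage in Gaussian and some other conjugate models is classical (Lindley, 1956; Whittle and Lane, 1967). The closest converse we know is that of Bartlett et al. (2013), who found the same three families when asking which exponential families admit horizon-independent minimax prediction. Their result is akin to the classification of exact saddlepoint approximations (Daniels, 1980; Blæsild and Jensen, 1985). It concerns a single stream of observations, an exponential family, and Jeffreys' prior. Here the likelihood and the joint prior are both unknown. The exponential form, the choice of prior, and the dependence structure are all conclusions.

From these works we borrow the idea of turning a Laplace expansion into differential equations. An unknown prior makes the equations harder to use, since it can always be chosen to cancel the first one. The second has spurious solutions. We eliminate all but one of them by continuing the third equation along a complex algebraic curve to points where Stirling's series evaluates it. The remaining one fails at the boundary of its parameter space.

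## 2 Imaginary Environments

This section defines data-agnostic environments and explains their role in regret analysis.

### 2.1 Formulation

Let $\mathcal A$ be a finite set of actions. An *imaginary environment* has a parameter $\tilde\theta$ with prior density $p$ on a product $\prod_a\Theta_a$ of open intervals. Given $\tilde\theta$, the imaginary rewards $\tilde R_{t,a}$ are independent. Each has a positive density $f_a(r\mid\tilde\theta_a)$ with respect to a $\sigma$-finite measure $\nu_a$ on $\mathbb R$. The coordinate $\tilde\theta_a$ may be the mean reward, but need not be.

A history is a sequence $h_t=(a_0,r_1,\dots,a_{t-1},r_t)$. For given actions, "almost every" refers to $\nu_{a_0}\otimes\cdots\otimes\nu_{a_{t-1}}$. In a *real environment*, rewards are independent, and each action has an arbitrary fixed reward density with respect to $\nu_a$. We write $\tilde H_t$ and $H_t$ for the imaginary and real histories.

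### 2.2 Information Gain

The *gain* of action $a$ after history $h$ is the mutual information
$$g_a(h)=\mathbb I(\tilde\theta;\tilde R_{t+1,a}\mid\tilde H_t=h).$$
We assume throughout that the gains at the empty history are finite. The environment is **data-agnostic** if, for every $a$ and every sequence of past actions, $g_a(h)$ is almost everywhere constant in the past rewards.

This is exactly the condition under which the chain rule survives a change in the source of the data.

**Theorem 1.** *The following are equivalent.*

1. *The imaginary environment is data-agnostic.*
2. *For every fixed action sequence and every real environment, $\mathbb E\sum_{t<T}g_{a_t}(H_t)=\mathbb I(\tilde\theta;\tilde H_T)$.*
3. *For every fixed action sequence and almost every reward sequence, $\sum_{t<T}g_{a_t}(h_t)\le\mathbb I(\tilde\theta;\tilde H_T)$.*

*Proof.* By the chain rule, $\sum_{t<T}g_{a_t}(\tilde H_t)$ has mean $\mathbb I(\tilde\theta;\tilde H_T)<\infty$. So (1) implies (2) and (3). Under (3), the sum never exceeds its mean and is therefore constant almost everywhere. Comparing consecutive horizons gives (1).

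Under (2), comparing horizons shows that $\mathbb E g_a(H_t)$ has the same value $\bar g$ in all real environments. We polarize, as in Halmos (1946). Take sets $B_i$ with $0<\nu_{a_i}(B_i)<\infty$, and give action $b$ a density proportional to $\sum_{i:a_i=b}y_i\mathbf 1_{B_i}$, where $y_i>0$. After clearing normalizing constants, $\mathbb E[g_a(H_t)-\bar g]$ is a polynomial in $y$ that vanishes identically. Since $g_a$ is symmetric in the rewards of each action, the coefficient of $y_0\cdots y_{t-1}$ is a positive multiple of $\int_{B_0\times\cdots\times B_{t-1}}(g_a-\bar g)$. All these integrals vanish, which gives (1). ∎

### 2.3 Regret Bound

Fix a policy $\pi$. Let $\Delta(h)$ be the expected one-step regret that the agent computes from its imaginary posterior after $h$. Let $\tilde\Gamma$ bound the information ratio $\Delta(h)^2/\sum_a\pi(a\mid h)g_a(h)$ over the histories that can occur. Let $\mathcal I_T$ be the maximum of $\mathbb I(\tilde\theta;\tilde H_T)$ over fixed action sequences.

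In a data-agnostic environment, the gains along a real history sum to at most $\mathcal I_T$. The Cauchy–Schwarz inequality then bounds the *imaginary regret*:
$$\sum_{t<T}\mathbb E\Delta(H_t)\le\Big(\tilde\Gamma\,T\,\mathbb E\sum_{t<T}g_{A_t}(H_t)\Big)^{1/2}\le\sqrt{\tilde\Gamma\,\mathcal I_T\,T}.\tag{1}$$
This is the argument of Liu et al. (2022, Section 5.2), adapted to the learning target $\tilde\theta$. Our main result identifies the environments in which it works.

## 3 Data-Agnostic Imagination

### 3.1 Three Types of Actions

Suppose that an action's likelihood can be written as
$$f(r\mid\theta)=f_0(r)\exp\big(\eta S(r)-\psi(\eta)\big),\tag{2}$$
where $\eta=\eta(\theta)$ is a diffeomorphism onto an open interval $E$. Define the conjugate densities
$$q_{m,s}(\eta)=\frac{\sqrt{\psi''(\eta)}}{Z(m,s)}\exp\big(s\eta-m\psi(\eta)\big).$$
Observing $r$ updates $(m,s)$ to $(m+1,s+S(r))$.

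The following table defines three types of actions. In it, $\lambda=-\eta$ and $m>0$.

| Type | $E$ | $\psi$ | Range of $s$ | $Z(m,s)$ |
|---|---|---|---|---|
| Gaussian | $\mathbb R$ | $\eta^2/2$ | $\mathbb R$ | $\sqrt{2\pi/m}\,e^{s^2/2m}$ |
| Gamma, shape $k>0$ | $(-\infty,0)$ | $-k\ln\lambda$ | $(0,\infty)$ | $\sqrt k\,\Gamma(mk)\,s^{-mk}$ |
| Poisson–exponential | $(-\infty,0)$ | $1/\lambda$ | $[0,\infty)$ | $\sqrt{2\pi/m}\,e^{-2\sqrt{ms}}$ |

In the first row, $S\sim\mathcal N(\eta,1)$. In the second, $S$ is gamma with shape $k$ and rate $\lambda$. In the third, also known as the Tweedie family of order $3/2$, $S$ is a sum of $\mathrm{Poisson}(1/\lambda)$ independent exponential variables of rate $\lambda$.

### 3.2 Main Theorem

We make two regularity assumptions. Write $\ell_a(\theta,r)=\ln f_a(r\mid\theta)$, with primes denoting derivatives in $\theta$.

**Assumption 1 (Smoothness).** The prior density is positive and $C^\infty$. Each $\ell_a$ is $C^\infty$ in $\theta$, and its Fisher information is positive. For every compact $K\subset\Theta_a$,
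$$\int\sup_{\theta\in K}f_a(r\mid\theta)\ \sup_{\theta\in K}\big(1+\ell_a'(\theta,r)^2+|\ell_a''(\theta,r)|\big)\,\nu_a(dr)<\infty.$$

**Assumption 2 (Identifiability).** If the reward laws of an action at parameters $\theta_n$ converge weakly to its law at $\theta$, then $\theta_n\to\theta$.

**Theorem 2.** *Under Assumptions 1 and 2, an imaginary environment is data-agnostic if and only if all of the following hold.*

1. *Every action is Gaussian, gamma, or Poisson–exponential.*
2. *The parameters $\eta_a$ of the Gaussian actions are jointly Gaussian.*
3. *The parameter $\eta_a$ of every other action has a prior $q_{m_a,s_a}$ and is independent of the vector of remaining parameters.*

In particular, if every action's parameter carries some information about the others, the environment is a Gaussian bandit, up to relabeling parameters and passing to sufficient statistics.

### 3.3 Examples Where the Assumptions Hold

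The likelihood conditions in Assumption 1 hold for nondegenerate natural exponential families on open intervals, and for logistic and Student location families. Assumption 2 holds for all of these because they are strictly stochastically ordered.

For instance, Theorem 2 shows that no smooth positive prior makes a Bernoulli or Poisson bandit data-agnostic. An agent facing binary rewards can obtain the property, within this class, only by imagining a different likelihood.

Some regularity is needed. Rewards uniform on $[0,\theta]$ with a Pareto prior are data-agnostic by scale symmetry, but their density is not positive on a common support. Two copies of a gamma action sharing one parameter are dependent and data-agnostic, but their joint prior has no density.

## 4 Examples

This section computes the gains of the three types, which proves the "if" part of Theorem 2.

### 4.1 Computing the Gains

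For a density $\rho$ of $\eta$, define its *uncertainty* to be its entropy relative to Jeffreys' measure:
$$\mathbb U(\rho)=-\int\rho\ln\frac{\rho}{\sqrt{\psi''}}\,d\eta.$$

**Lemma 1.** *For each type, $\mathbb U(q_{m,s})=V(m)$ does not depend on $s$, and the gain under $q_{m,s}$ is $V(m)-V(m+1)$. For Gaussian and Poisson–exponential actions, this gain is $\frac12\ln(1+1/m)$. For a given likelihood, the sequence of gains determines $m$.*

*Proof.* We have
$$\mathbb U(q_{m,s})=\ln Z-s\,\mathbb E\eta+m\,\mathbb E\psi=(1-s\partial_s-m\partial_m)\ln Z,$$
with the middle term absent when $s=0$. This operator annihilates functions that are homogeneous of degree one. The table therefore gives $V(m)=\frac12\ln(2\pi e/m)$ for the first and third types. For the gamma type, with $\alpha=mk$, the table and Stirling's series give
$$V(m)=\tfrac12\ln k+\ln\Gamma(\alpha)+\alpha-\alpha\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}=\tfrac12\ln\frac{2\pi e}{m}+\frac1{6\alpha}-\frac1{90\alpha^3}+O(\alpha^{-5}).\tag{3}$$

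The gain is $\mathbb E\ln\big(q_{m+1,s+S}(\eta)/q_{m,s}(\eta)\big)$. In each row, $\sup_\eta q_{m,s}/\sqrt{\psi''}$ is finite and depends only on $m$. The expectation can therefore be split, and it equals $V(m)-V(m+1)$.

After $n$ observations the gain is $\frac1{2(m+n)}+cn^{-2}+O(n^{-3})$, where $c$ depends only on the likelihood. This determines $m$. ∎

For jointly Gaussian actions, the gain is $\frac12\ln(1+\Sigma_{t,aa})$, and the posterior covariance $\Sigma_t$ depends only on past actions. Independent blocks of parameters stay independent under updating. Together with Lemma 1, this proves that conditions (1)–(3) of Theorem 2 are sufficient.

### 4.2 Regret Bounds

When $S(r)=r$, the conjugate updates and the gain formulas hold for every sequence of nonnegative rewards. So (1) applies to Bernoulli data under each type of imagination.

**Corollary 1.** *Take an environment as in Theorem 2, with $S_a(r)=r$ for all actions and $m_ak_a>2$ for gamma actions. For any rewards in $[0,1]$, Thompson sampling has imaginary regret $O(|\mathcal A|\sqrt{T\ln T})$. The constant depends only on the shapes and the marginal priors.*

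*Proof.* Let $\mu_a=\psi_a'(\eta_a)$ be the mean reward and $\tilde A_*$ the optimal action. Thompson sampling satisfies
$$\Delta(h)=\sum_a\operatorname{Cov}(\mathbf 1_{\{\tilde A_*=a\}},\mu_a\mid h)\le\Big(|\mathcal A|\sum_a\pi(a\mid h)\operatorname{Var}(\mu_a\mid h)\Big)^{1/2}.$$
For the three types, the posterior variances are
$$\Sigma_{t,aa},\qquad\frac{k^2s^2}{(mk-1)^2(mk-2)},\qquad\frac{2y^3}{m}+\frac{15y^2}{2m^2}+\frac{87y}{8m^3}+\frac6{m^4},$$
where $y=\sqrt{s/m}$. The last follows from $\mathbb E\lambda^{-j}=(-\partial_m)^jZ/Z$. Since $s/m$ stays bounded, each variance is at most a constant times $g_a(h)$. Hence $\tilde\Gamma=O(|\mathcal A|)$. An action selected $n$ times has gain $O(1/(n+1))$, so $\mathcal I_T=O(|\mathcal A|\ln T)$. Now apply (1). ∎

The corollary concerns imaginary regret only. Passing to real regret takes a separate argument, as it does for Liu et al.

## 5 Proof of Theorem 2

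It remains to show that a data-agnostic environment satisfies conditions (1)–(3). We first classify environments with one action, and then determine how actions can depend on one another. Technical lemmas are proved in the appendices.

### 5.1 Classifying a Single Action

**Theorem 3.** *Suppose that a data-agnostic environment with one action satisfies Assumptions 1 and 2. Then the action has one of the three types, and its prior is some $q_{m,s}$.*

*Proof.* Write $g_n$ for the gain after $n$ observations.

**Step 1: the likelihood is an exponential family.** To first order, the gain is half the ratio of one reward's Fisher information to the observed information in the history. The latter must therefore be insensitive to the data, which is Efron's (1975) condition of zero curvature. Appendix A makes this precise.

**Lemma 2.** *We have $ng_n\to1/2$. The likelihood has the form (2) on some open interval $E$, with $\psi$ analytic and $\psi''>0$.*

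**Step 2: differential equations.** Let $e^{\varphi(\eta)}$ be the prior density of $\eta$. For a compact interval $K\subset E$ and real numbers $n>0$ and $\mu$, let
$$\rho_{n,\mu}(\eta)\propto\mathbf 1_K(\eta)\exp\big(n\mu\eta-n\psi(\eta)+\varphi(\eta)\big).$$
This is the posterior, restricted to $K$, after $n$ observations whose statistics average to $\mu$. If $\mu=\psi'(x)$ with $x$ interior to $K$, Laplace's method gives
$$\mathbb U(\rho_{n,\mu})\sim\tfrac12\ln\frac{2\pi e}{n}+\sum_{j\ge1}\frac{c_j(x)}{n^j}.\tag{4}$$
The expansion holds to every order, locally uniformly in $x$. Its coefficients are smooth and do not depend on $K$.

**Lemma 3.** *Every $c_j$ is constant on $E$.*

To express the coefficients, set
$$w=\frac{\psi'''}{(\psi'')^{3/2}},\qquad\xi=\frac{\varphi''}{\psi''},\qquad\dot F=\frac{F'}{\sqrt{\psi''}}\quad\text{for any function }F.$$
Thus $w$ is the skewness of $S$, and a dot differentiates with respect to Fisher arc length. The next lemma holds for any smooth $\varphi$ and $\psi$ with $\psi''>0$.

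**Lemma 4.** *At a point $x$ where $\varphi'(x)=0$, we have $c_1=\xi/2-w^2/12$. If also $\xi=w^2/6$ near $x$, then*
$$c_2=\frac{(6\dot w+w^2)(2\dot w-w^2)}{576},\qquad c_3=\frac{w^6}{51840}+P(w,\dot w,\ddot w,\dots).$$
*Here $P$ is a universal polynomial, each of whose monomials contains a derivative of $w$.*

Lemmas 3 and 4 are proved in Appendices B and C.

Adding $s\eta-t\psi$ to $\varphi$ replaces $(n,\mu)$ in (4) by $\big(n+t,\frac{n\mu+s}{n+t}\big)$. By Lemma 3, the new coefficients are again constants and do not depend on $s$. The first of them is $c_1-t/2$. Take $t=2c_1$. At any given point, we can choose $s$ so that the derivative of the modified $\varphi$ vanishes. Lemma 4 therefore applies throughout $E$. It shows that the original prior satisfies
$$\varphi''=(w^2/6+2c_1)\,\psi'',\tag{5}$$
and that, for some constants $c$ and $c'$,
$$(6\dot w+w^2)(2\dot w-w^2)=c,\qquad\frac{w^6}{51840}+P(w,\dot w,\dots)=c'.\tag{6}$$

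**Step 3: either $w$ is constant or $c=0$.** Suppose that neither holds. With $v=\dot w$, the first equation in (6) becomes
$$(6v-w^2)^2=4w^4+3c.\tag{7}$$
The right side has simple roots, so (7) defines an irreducible curve in $\mathbb C^2$.

Since $w$ is not constant, there is a subinterval on which $v\ne0$ and $6v\ne w^2$. Differentiating (7) there gives
$$\dot v=v\cdot\frac{w(2v+w^2)}{6v-w^2}.$$
By induction, every dot derivative of $w$ is $v$ times an element of the ring $\mathbb C[w,v,(6v-w^2)^{-1}]$. The second equation in (6) thus reads
$$\frac{w^6}{51840}+v\,Q(w,v)=c'\tag{8}$$
for some $Q$ in this ring.

Equation (8) holds at infinitely many points of an irreducible curve. By Bézout's theorem, it holds at every complex point of the curve where $6v\ne w^2$. Choose $w_0\in\mathbb C$ with $w_0^4=-c$. Both $(w_0,0)$ and $(iw_0,0)$ are such points. Evaluating (8) at them gives $w_0^6=-w_0^6$, which contradicts $c\ne0$.

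**Step 4: four candidates.** Put $\tau=(\psi'')^{-1/2}$, so that $w=-2\tau'$ and $\dot w=-2\tau\tau''$. If $c=0$, analyticity forces one of the two factors in (6) to vanish identically. There are therefore three cases:

- $w$ is constant, so $\tau$ is affine;
- $6\dot w+w^2=0$, so $\tau^{2/3}$ is affine;
- $2\dot w-w^2=0$, so $\tau^2$ is affine.

Hence $\psi''$ is constant or proportional to $|\eta-\eta_0|^{-j}$ with $j\in\{1,2,3\}$. After affine changes of $\eta$ and $S$, the function $\psi$ is either one of the three in the table or $\lambda\ln\lambda$, where $\lambda=-\eta>0$. Let $E^*\supset E$ be its natural open domain, which is $\mathbb R$ or $(-\infty,0)$.

**Step 5: $E=E^*$.** Suppose that $b=\sup E$ lies in $E^*$; a left endpoint is handled symmetrically. By (5), the prior density extends smoothly and positively across $b$.

Draw rewards from the member of the family (2) with a parameter in $E^*$ greater than $b$. For some $\delta>0$, the log-likelihood eventually has slope at least $\delta n$ throughout $E$, and slope $O(n)$ near $b$. The posterior density is therefore at most $Cne^{-\delta n(b-\eta)}e^{\varphi(\eta)}$.

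Apply (12) and (13) of Appendix A on a short interval ending at $b$, which is compact in $E^*$. They give $g_n=O(n^{-2})$, contradicting Lemma 2.

**Step 6: the fourth candidate fails.** Suppose that $\psi=\lambda\ln\lambda$. Fatou's lemma as $\lambda\downarrow0$ gives $\int f_0\,d\nu\le1$. The gain under any posterior $\rho$ is therefore at most
$$\mathbb E_\rho\int f\ln\frac f{f_0}\,d\nu=\mathbb E_\rho\big[\eta\psi'(\eta)-\psi(\eta)\big]=\mathbb E_\rho\lambda.$$
The mean $\psi'$ of $S$ is unbounded above, so $S$ is essentially unbounded above. After one observation, the posterior is proportional to $e^{-\lambda S}$ times a fixed positive function on $(0,\infty)$. Its mean tends to zero as $S\to\infty$. Thus $g_1=0$, which is impossible because the posterior is nondegenerate and the parameter is identifiable.

The action therefore has one of the three types. In each, $\frac12\ln\psi''$ solves (5) for some constant in place of $c_1$: the constant is $0$, $1/(6k)$, and $0$, respectively. So $\varphi-\frac12\ln\psi''$ is a linear combination of $1$, $\eta$, and $\psi$. Integrability on $E^*$ makes the prior one of the $q_{m,s}$. ∎

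### 5.2 Classifying the Dependence Between Actions

An agent can learn some of the parameters exactly by sampling their actions indefinitely. The data-agnostic property persists in this limit, as Appendix D shows.

**Lemma 5.** *Let $\mathcal B\subset\mathcal A$. For almost every value of the parameters outside $\mathcal B$, the environment with actions $\mathcal B$ and the conditional prior is data-agnostic. Its gains do not depend on that value.*

First take $\mathcal B=\{a\}$. The conditional prior is smooth and positive, so Theorem 3 applies. This proves condition (1). Fix a representation (2) for each action; it depends only on the likelihood.

The conditional prior of $\eta_a$ is $q_{m_a,s}$. By Lemmas 1 and 5, $m_a$ does not depend on the other parameters, although $s$ may. By continuity, the joint prior density of $\eta$ has the form
$$e^{\Phi(\eta)}\prod_a\sqrt{\psi_a''(\eta_a)}\,e^{-m_a\psi_a(\eta_a)},\qquad\partial_a^2\Phi=0\text{ for all }a.\tag{9}$$
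Thus $\Phi$ is a polynomial that is affine in each coordinate, as in the conditionally specified models of Besag (1974).

Next take $\mathcal B=\{a,b\}$, and fix the remaining parameters outside the null set of Lemma 5. Then
$$\Phi=s_a\eta_a+s_b\eta_b+\kappa\eta_a\eta_b+\text{constant},\qquad\kappa=\partial_a\partial_b\Phi.$$
Select action $b$ once and observe its statistic $S$. The marginal posterior of $\eta_a$ is proportional to
$$\sqrt{\psi_a''(\eta_a)}\,e^{s_a\eta_a-m_a\psi_a(\eta_a)}\,Z_b(m_b+1,\,s_b+S+\kappa\eta_a).$$
This density is smooth and positive. That is clear if $\kappa=0$. Otherwise, the last argument of $Z_b$ ranges over an open interval on which $Z_b$ is finite almost everywhere, and hence lies in the interior of the range in the table.

For almost every observation, this posterior defines a data-agnostic environment with the single action $a$. Its gains depend neither on the observation nor on the fixed parameters. By Theorem 3 and Lemma 1, it equals $q_{m',s'}$ with $m'$ a constant. Taking logarithms and differentiating twice in $\eta_a$ gives, when $\kappa\ne0$,
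$$\kappa^2\,(\partial_s^2\ln Z_b)(m_b+1,\,s_b+S+\kappa\eta_a)=(m_a-m')\,\psi_a''(\eta_a).\tag{10}$$
When $\kappa=0$, we simply have $m'=m_a$.

If $b$ is gamma or Poisson–exponential, then $\partial_s^2\ln Z_b$ is a positive multiple of $s^{-2}$ or $s^{-3/2}$. The left side of (10) would then vary with $S$, while the right side does not. So $\kappa=0$. By symmetry, $\partial_a\partial_b\Phi$ vanishes identically unless both actions are Gaussian.

If both are Gaussian, then $\kappa^2=(m_b+1)(m_a-m')$. The polynomial $\partial_a\partial_b\Phi$ has a constant square and is therefore constant.

It follows that $\Phi$ has degree at most two, with cross terms only between Gaussian actions. Substituting into (9) gives conditions (2) and (3), and completes the proof of Theorem 2. ∎

## 6 Conclusion

Among smooth models with one parameter per action, the chain rule for information gain survives arbitrary misspecification for exactly three types of actions. Only the Gaussian type also lets observations of one action inform beliefs about another. The analysis of Gaussian imagination thus extends to two further models for independent actions, while for dependent actions its exact chain rule characterizes the Gaussian. The classification for several parameters per action remains open.

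## A Exponential Form: Proof of Lemma 2

**Preliminary bounds.** Write $f_\theta=f(\cdot\mid\theta)$. Let $G(\rho)$ be the gain when the parameter has law $\rho$, and let $\bar f_\rho=\int f_\theta\,\rho(d\theta)$. Set $D(\theta)=\mathbf d_{\rm KL}(f_\theta\|\bar f_p)$, so that $\int Dp=G(p)<\infty$. We use the standard identity
$$\mathbb E_\rho D=G(\rho)+\mathbf d_{\rm KL}(\bar f_\rho\|\bar f_p).\tag{11}$$

We also have $G(\rho)=\int\operatorname{Ent}_\rho(f_\theta(r))\,\nu(dr)$, where
$$\operatorname{Ent}(X)=\min_{y>0}\mathbb E[X\ln(X/y)-X+y].$$
Suppose that $\rho$ is supported in a compact interval $K$, and let $\theta_1\in K$. Take $y=f_{\theta_1}(r)$ and use $ze^z-e^z+1\le\frac12z^2\max(1,e^z)$. With Assumption 1, this gives
$$\operatorname{Ent}_\rho(f_\theta(r))\le\tfrac12\sup_Kf\,\sup_K(\ell')^2\ \mathbb E_\rho(\theta-\theta_1)^2,\qquad G(\rho)\le C_K\,\mathbb E_\rho(\theta-\theta_1)^2.\tag{12}$$

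For general $\rho$, write $\rho|_K$ for its conditional law on $K$. Then
$$|G(\rho)-G(\rho|_K)|\le C_K'\sqrt\delta\quad\text{whenever }\delta:=\int_{K^c}(1+D)\,d\rho\le\tfrac12.\tag{13}$$
Indeed, the chain rule gives
$$G(\rho)=\mathbb I(\mathbf 1_K(\theta);\tilde R)+\rho(K)G(\rho|_K)+\rho(K^c)G(\rho|_{K^c}).$$
The first term is at most the binary entropy of $\delta$. The last is at most $\delta$ by (11), and $G(\rho|_K)$ is bounded by (12).

**The gain under perturbed data.** Fix $\theta_0$, with reward law $P_0$ and Fisher information $J$. Assumption 1 gives $\mathbb E_0\ell'=0$ and $\mathbb E_0\ell''=-J$, with derivatives taken at $\theta_0$. Let $b(r)$ be bounded, with $\mathbb E_0b=\mathbb E_0[b\ell']=0$. Draw independent rewards from $P_\epsilon=(1+\epsilon b)P_0$, and let $\rho_n$ be the posterior. We claim that, for small $|\epsilon|$, almost surely
$$nG(\rho_n)\to\frac{J}{2J_\epsilon},\qquad J_\epsilon=J-\epsilon\,\mathbb E_0[b\ell''].\tag{14}$$

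Choose a compact interval $K$ around $\theta_0$ on which $\mathbb E_\epsilon\ell''(\theta,\cdot)\le-J/2$ for all small $|\epsilon|$. Let $L_n$ be the log-likelihood. By the uniform law of large numbers, $L_n''/n\to\mathbb E_\epsilon\ell''$ uniformly on $K$. Also $L_n'(\theta_0)/n\to0$. So $L_n$ is eventually $(nJ/4)$-strongly concave on $K$, and its maximizer $\hat\theta_n$ on $K$ tends to $\theta_0$.

By dominated convergence, $\sqrt n(\theta-\hat\theta_n)$ under $\rho_n|_K$ converges to $\mathcal N(0,1/J_\epsilon)$, together with all its moments. For each $r$, a Taylor expansion then gives
$$n\operatorname{Ent}_{\rho_n|_K}(f_\theta(r))\to\frac{f_{\theta_0}(r)\,\ell'(\theta_0,r)^2}{2J_\epsilon}.$$
The first bound in (12) allows us to integrate over $r$. This proves (14) with $\rho_n|_K$ in place of $\rho_n$.

To remove the restriction, we use the testing argument of Schwartz (1965). By Assumption 2, some weak neighborhood of $P_0$ contains no reward law with parameter outside $K$. Apply Hoeffding's inequality to the finitely many bounded functions defining such a neighborhood. This gives events $\Omega_n$ and a constant $\gamma>0$ such that $P_0^n(\Omega_n^c)\le Ce^{-\gamma n}$, while $\Omega_n$ has probability at most $Ce^{-\gamma n}$ under every parameter outside $K$. Put
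$$X_n=\int_{K^c}e^{L_n(\theta)-L_n(\theta_0)}(1+D(\theta))\,p(\theta)\,d\theta.$$
Fubini's theorem gives $\mathbb E_0[\mathbf 1_{\Omega_n}X_n]=O(e^{-\gamma n})$. Hence $P_0^n(X_n>e^{-\gamma n/2})=O(e^{-\gamma n/2})$.

We have $P_\epsilon^n\le e^{n|\epsilon|\|b\|_\infty}P_0^n$. For small $|\epsilon|$, the Borel–Cantelli lemma therefore shows that eventually $X_n\le e^{-\gamma n/2}$ under $P_\epsilon$. The normalizing integral $\int_Ke^{L_n(\theta)-L_n(\theta_0)}p\,d\theta$ is at least of order $n^{-1/2}$. By (13), the difference $G(\rho_n)-G(\rho_n|_K)$ is exponentially small. This proves (14).

**Conclusion.** Because the environment is data-agnostic, $G(\rho_n)=g_n$ almost surely under each $P_\epsilon$. So $ng_n\to1/2$, and $\mathbb E_0[b\ell'']=0$ for every admissible $b$. A linear functional that vanishes on the common kernel of two others is a linear combination of them. Hence, for each $\theta$,
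$$\ell''(\theta,r)=\alpha(\theta)\ell'(\theta,r)+\beta(\theta)\quad\text{for almost every }r.\tag{15}$$

The functions $\ell'(\theta,\cdot)$ and $\ell''(\theta,\cdot)$ vary continuously in $L^1(P_0)$, and $1$ and $\ell'(\theta,\cdot)$ are linearly independent. So $\alpha$ and $\beta$ are continuous. By using rational $\theta$ and continuity, we see that (15) holds for all $\theta$ outside a single null set of rewards.

Solving (15) gives (2), with $S(r)=\ell'(\theta_0,r)$ and $\eta'(\theta)=\exp\int_{\theta_0}^\theta\alpha>0$. Subtracting the log-likelihoods at two rewards with different values of $S$ shows that $\eta$ is smooth. Finally, $\psi$ is the cumulant function of a nondegenerate statistic on an open interval, so it is analytic with $\psi''>0$. ∎

## B Constancy of the Coefficients: Proof of Lemma 3

Fix $x_0\in E$ and a small compact interval $K$ around it. Draw rewards at parameter $x_0$, so that their average statistic $\mu$ tends to $\psi'(x_0)$. By Appendix A, $g_n$ differs by an exponentially small amount from
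$$G(\rho_{n,\mu})=\mathbb U(\rho_{n,\mu})-\mathbb E\,\mathbb U(\rho_{n+1,\mu'}),\qquad\mu'=\mu+\frac{S-\mu}{n+1}.$$
Here $S$ has the predictive law under $\rho_{n,\mu}$.

The statistic $S$ has exponential tails, uniformly over parameters in $K$. Also $|\mathbb U(\rho_{n+1,\mu'})|\le Cn(1+|\mu'|)$. The event $|S|>\sqrt n$ therefore contributes less than any power of $1/n$. On its complement, (4) applies.

Regard each $c_i$ as a function of $\mu$ near $\psi'(x_0)$, extended to be smooth with bounded derivatives. We have $\mathbb E[\mu'-\mu]=O(n^{-3/2})$ and $\mathbb E(\mu'-\mu)^2=O(n^{-2})$. Hence $\mathbb Ec_i(\mu')=c_i(\mu)+O(n^{-3/2})$.

Suppose that $c_1,\dots,c_{j-1}$ are constant. Using (4) through order $j+1$ gives
$$g_n=\tfrac12\ln\Big(1+\frac1n\Big)+\sum_{i<j}c_i\Big(\frac1{n^i}-\frac1{(n+1)^i}\Big)+\frac{j\,c_j(x_0)+o(1)}{n^{j+1}}.$$
The left side does not depend on $x_0$, so neither does $c_j(x_0)$. The lemma follows by induction. ∎

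## C Computing the Coefficients: Proof of Lemma 4

**General form.** Let $\psi_i=\psi^{(i)}/(\psi'')^{i/2}$ and $\varphi_i=\varphi^{(i)}/(\psi'')^{i/2}$. Expansion (4) is obtained by substituting $\eta=x+z/\sqrt{n\psi''(x)}$, expanding in $n^{-1/2}$, and integrating against the standard Gaussian density. Odd orders vanish by symmetry. Each $c_j$ is thus a universal polynomial in the $\psi_i$ and $\varphi_i$.

These quantities satisfy
$$\psi_{i+1}=\dot\psi_i+\tfrac i2w\psi_i,\qquad\varphi_{i+1}=\dot\varphi_i+\tfrac i2w\varphi_i.$$
In particular,
$$\psi_3=w,\qquad\psi_4=\dot w+\tfrac32w^2,\qquad\psi_5=\ddot w+5w\dot w+3w^3.\tag{16}$$
If $\varphi_1(x)=0$ and $\varphi_2=w^2/6$ near $x$, then each $c_j(x)$ is a universal polynomial in $w$ and its dot derivatives.

**The first two coefficients.** Write the density as proportional to $e^{-W}$, so that $W'(x)=0$ and $W''=(n-\xi)\psi''$. Now let $z=\sqrt{W''(x)}\,(\eta-x)$, and put $d_i=W^{(i)}(x)/W''(x)^{i/2}=O(n^{1-i/2})$. Gaussian integration gives the standard formulas
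$$\ln\int e^{-(W-W(x))}dz=\tfrac12\ln2\pi+A_1+A_2+O(n^{-3}),$$
$$A_1=-\tfrac18d_4+\tfrac5{24}d_3^2,\qquad A_2=-\tfrac1{48}d_6+\tfrac7{48}d_3d_5+\tfrac1{12}d_4^2-\tfrac{25}{48}d_3^2d_4+\tfrac5{16}d_3^4.$$
Replacing $W$ by $\beta W$ and differentiating at $\beta=1$ shows that the differential entropy of $z$ is $\frac12\ln(2\pi e)+2A_1+3A_2+O(n^{-3})$. Termwise differentiation is valid because the derivative has its own Laplace expansion.

To the orders needed, the moments are
$$\mathbb Ez=-\tfrac12d_3-\tfrac18d_5+\tfrac23d_3d_4-\tfrac58d_3^3,\qquad\mathbb Ez^2=1-\tfrac12d_4+\tfrac54d_3^2,\qquad\mathbb Ez^3=-\tfrac52d_3,\qquad\mathbb Ez^4=3.$$
The first four derivatives of $\ln W''$ with respect to $z$, at $z=0$, are
$$d_3,\qquad d_4-d_3^2,\qquad d_5-3d_3d_4+2d_3^3,\qquad d_6-4d_3d_5-3d_4^2+12d_3^2d_4-6d_3^4.$$
The uncertainty is the differential entropy of $\eta$ plus $\frac12\mathbb E\ln W''-\frac12\mathbb E\ln(n-\xi)$. Collecting terms gives
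$$\mathbb U=\tfrac12\ln\frac{2\pi e}{n}-\tfrac1{12}d_3^2+B-\tfrac12\mathbb E\ln\Big(1-\frac\xi n\Big)+O(n^{-3}),$$
$$B=-\tfrac1{12}d_3d_5-\tfrac1{16}d_4^2+\tfrac7{12}d_3^2d_4-\tfrac{23}{48}d_3^4.$$

We have $d_3=w(n-\xi)^{-1/2}-\dot\xi(n-\xi)^{-3/2}$. Using this, (16), and the moments above, we obtain, with errors $O(n^{-3})$,
$$d_3^2=\frac{w^2}n+\frac{w^2\xi-2w\dot\xi}{n^2},$$
$$B=\frac1{n^2}\Big(-\frac{w\ddot w}{12}-\frac{\dot w^2}{16}-\frac{w^2\dot w}{48}+\frac{w^4}{192}\Big),$$
$$-\tfrac12\mathbb E\ln\Big(1-\frac\xi n\Big)=\frac{\xi}{2n}+\frac1{n^2}\Big(\frac{\ddot\xi}4-\frac{w\dot\xi}8+\frac{\xi^2}4\Big).$$
Thus $c_1=\xi/2-w^2/12$, and
$$c_2=\frac{\ddot\xi}4+\frac{w\dot\xi}{24}+\frac{\xi^2}4-\frac{w^2\xi}{12}-\frac{w\ddot w}{12}-\frac{\dot w^2}{16}-\frac{w^2\dot w}{48}+\frac{w^4}{192}.$$
When $\xi=w^2/6$, the terms in $\ddot w$ cancel. What remains is $(12\dot w^2-4w^2\dot w-w^4)/576$, which factors as stated.

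**The third coefficient.** We need only the value of its polynomial when all derivatives of $w$ vanish. Take $\psi=-k\ln\lambda$, for which $w=2/\sqrt k$. Take $\varphi=-\frac23\ln\lambda$ plus a linear term that makes $\varphi'(x)=0$. Then $\xi=w^2/6$.

Without the restriction to $K$, whose effect is exponentially small, $\lambda$ is gamma distributed with shape $nk+\frac13$. By (3),
$$\mathbb U=V\Big(n+\frac1{3k}\Big)=\tfrac12\ln\frac{2\pi e}n-\frac1{36(nk)^2}+\Big(-\frac1{162}+\frac1{54}-\frac1{90}\Big)\frac1{(nk)^3}+O(n^{-4}).$$
So $c_3=1/(810k^3)=w^6/51840$ for every $w>0$. This determines the part of the polynomial that contains no derivatives. ∎

## D Conditioning on Other Actions: Proof of Lemma 5

Fix $a\in\mathcal B$ and a sequence of actions in $\mathcal B$, with imaginary history $\tilde H$. Let $\mathcal F_n$ be generated by $\tilde H$ and $n$ imaginary rewards from each action outside $\mathcal B$. Let $\rho_n$ be the law of $\tilde\theta_a$ given $\mathcal F_n$, for $n\le\infty$.

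By the law of large numbers and Assumption 2, the parameters outside $\mathcal B$ are $\mathcal F_\infty$-measurable. By conditional independence, $\rho_\infty$ is the law of $\tilde\theta_a$ given those parameters and $\tilde H$.

Apply (11) with the marginal prior of $\tilde\theta_a$:
$$G(\rho_n)=\mathbb E[D(\tilde\theta_a)\mid\mathcal F_n]-Y_n,\qquad Y_n=\mathbf d_{\rm KL}(\bar f_{\rho_n}\|\bar f_p).$$
The first term converges almost surely to its value at $n=\infty$, by martingale convergence. The same theorem shows that the predictive laws converge weakly, so lower semicontinuity gives $\liminf Y_n\ge Y_\infty$. Convexity gives $Y_n\le\mathbb E[Y_\infty\mid\mathcal F_n]$, and $Y_\infty$ is integrable by (11). Hence $\limsup Y_n\le Y_\infty$.

It follows that $G(\rho_n)\to G(\rho_\infty)$ almost surely. Each $G(\rho_n)$ is almost surely constant, so $G(\rho_\infty)$ is almost surely a finite constant. There are countably many action sequences, and all densities are positive. Fubini's theorem completes the proof. ∎
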